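# Greedy Pricing with Covariates: Complete Learning in Rare Bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study greedy iterated least squares for dynamic pricing when demand is linear in the price and in observed covariates, and all coefficients are unknown. Without covariates, greedy pricing can settle on a wrong price. With covariates, its long-run behavior has been unknown, because the greedy price is collinear with the covariates and the usual diversity conditions for greedy learning fail. We show that a single non-constant covariate ensures complete learning. For every parameter and from any initial data, the pricing rule converges to the optimal one almost surely, and the regret is $\tilde O(T^{2/3})$. For Gaussian noise and almost every parameter, we determine the regret along the sample path up to logarithmic factors. Learning occurs in bursts near times $\tau_n=\Lambda^{2^n}$, for a random $\Lambda>1$, and between consecutive bursts the regret is $\tilde\Theta(\tau_n^{2/3}+T\tau_n^{-2/3})$. Hence the regret has no growth exponent: the limit points of $\log(\text{regret})/\log T$ fill the interval $[1/2,2/3]$.

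## 1. Introduction

Many sellers set prices by fitting a demand model to past sales and charging the price that is optimal under the fitted model. This policy, known as *greedy iterated least squares*, needs no exploration schedule and never deliberately charges a poor price. It also has a classical defect. When demand depends on price alone, prices may stop varying before the slope of demand has been learned, and the seller keeps a wrong price forever (Lai and Robbins 1982, den Boer and Zwart 2014). This is called *incomplete learning*.

Modern demand models include covariates that describe the customer or the market. Greedy prices then vary from one period to the next, and in contextual bandits such variation often makes exploration unnecessary. This raises a basic question: does a greedy seller who observes covariates learn the optimal prices, and at what cost?

Under linear demand, the greedy price is itself a linear function of the covariates. Data from any fixed pricing rule are therefore perfectly collinear and do not identify the slope. There is a continuum of suboptimal rules that confirm the beliefs that produced them. The seller can learn the slope only from changes in her own rule, and these changes vanish as her estimates settle.

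We show that she nevertheless learns, in an unusual way. For long stretches, her slope estimate adjusts so as to hold the pricing rule almost fixed. A single slope cannot offset the sampling error in several covariate coefficients, so some information always leaks in. The estimate eventually escapes, and the contrast between the old and new rules acts as a large price experiment. The pricing error is roughly squared, and the cycle repeats.

### 1.1. Related Literature

Iterated least squares was studied numerically by Anderson and Taylor (1976). Lai and Robbins (1982) showed that it can converge to a wrong action, and den Boer and Zwart (2014) proved the corresponding result for pricing. Keskin and Zeevi (2014) showed that added price dispersion attains the optimal regret order $\sqrt T$ up to logarithms. Keskin and Zeevi (2018) study incomplete learning for certainty-equivalence control more broadly.

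The closest work to ours is Qiang and Bayati (2016). They prove logarithmic regret for greedy pricing with covariates when the seller knows the expected demand at an incumbent price. We assume no such side information. In that case, known policies obtain $\tilde O(\sqrt T)$ regret through deliberate experimentation (Nambiar et al. 2019, Ban and Keskin 2021). To our knowledge, neither consistency nor a sublinear regret bound was known for the greedy policy.

Kannan et al. (2018) and Bastani et al. (2021) show that greedy contextual bandit algorithms succeed when the contexts excite every direction of the parameter. Here one direction is unexcited under every greedy rule. Slivkins et al. (2025) characterize the success of greedy learning over finite reward classes by an identifiability condition. In our continuous model, greedy succeeds although suboptimal self-confirming beliefs exist arbitrarily close to the truth. The same collinearity arises in adaptive linear-quadratic control, where it is handled by injected noise (Simchowitz and Foster 2020) or by an identifiability condition (Liu 2026).

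We use three established ideas. Our occupation bound is a discrete form of Tanaka's formula. The principle that a smoother process cannot cancel a rough one is familiar from the lemma of Norris (1986). Finally, we use the Bayesian embedding of least squares (Sternby 1977, Kumar 1990).

### 1.2. Main Contributions

1. *Complete learning:* For every parameter, sub-Gaussian noise and arbitrary initial data, the greedy rule converges at rate $\tilde O(t^{-1/6})$ and has regret $\tilde O(T^{2/3})$, almost surely (Theorem 1).
2. *Exact regret:* For Gaussian noise and almost every parameter, we determine the regret at all large horizons up to logarithmic factors (Theorem 2). Its exponent oscillates forever between $1/2$ and $2/3$. Thus Theorem 1 is tight, and greedy pricing is not rate-optimal.
3. *Technique:* We lower bound the information that a greedy learner collects by limiting the time its estimate can spend near a self-confirming value.

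## 2. Problem Formulation

*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|y\|_S^2=y^\top Sy$. The symbols $\tilde O$ and $\tilde\Theta$ hide fixed powers of logarithms. A statement holds *eventually* if, almost surely, it holds for all sufficiently large $t$. The letters $c,C$ denote positive deterministic constants that may change between lines. Unless stated otherwise, $L=\log t$.

### 2.1. Model

In period $t$, the seller observes covariates $x_t\in\mathbb R^d$, chooses a price $p_t\in\mathbb R$, and observes the demand
$$D_t=\alpha^\top x_t-\beta p_t+\varepsilon_t .$$
The parameter $\theta=(\alpha,\beta)$ is unknown. The seller knows only bounds $0<\underline\beta<\overline\beta$ on the slope.

The first $t_0$ observations are fixed historical data. They are arbitrary, except that the vectors $(x_s,p_s)$, $s\le t_0$, span $\mathbb R^{d+1}$. For these periods, the demand equation defines $\varepsilon_s$. Section 4.4 treats random initial data and price limits.

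### 2.2. Assumptions

**Assumption 1 (Covariates).** *We have $d\ge2$. The vectors $x_t$, $t>t_0$, are i.i.d. and bounded, and $\mathbb E[x_tx_t^\top]$ is nonsingular.*

An intercept together with one bounded, non-constant covariate satisfies this assumption.

**Assumption 2 (Noise).** *The variables $\varepsilon_t$, $t>t_0$, are i.i.d., centered, sub-Gaussian, of positive variance, and independent of the covariates.*

A linear change of covariates and a rescaling of demand leave the prices below unchanged. We therefore take $\mathbb E[x_tx_t^\top]=I$ and $\mathbb E[\varepsilon_t^2]=1$.

**Assumption 3 (Admissible Parameter).** *We have $\alpha\ne0$ and $\underline\beta<\beta<\overline\beta$.*

Individual coordinates of $\alpha$ may vanish, so the non-constant covariate may be irrelevant to demand.

### 2.3. Background on Greedy Iterated Least Squares

> **Algorithm 1 (Greedy).** For $t=t_0,t_0+1,\ldots$:
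> 1. Let $(a_t,b_t)$ minimize $\sum_{s\le t}(D_s-a^\top x_s+bp_s)^2$ over $a\in\mathbb R^d$ and $b\in[\underline\beta,\overline\beta]$.
> 2. Set $k_t=a_t/(2b_t)$, observe $x_{t+1}$, and charge $p_{t+1}=k_t^\top x_{t+1}$.

We call $k_t$ the *current rule*. The optimal rule is $k_*=\alpha/(2\beta)$. Define
$$S_t=\sum_{s\le t}x_sx_s^\top,\qquad \bar k_t=S_t^{-1}\sum_{s\le t}x_sp_s,\qquad \zeta_t=S_t^{-1}\sum_{s\le t}x_s\varepsilon_s,$$
$$J_t=\sum_{s\le t}(p_s-\bar k_t^\top x_s)^2,\qquad \delta_t=k_t-\bar k_t .$$
The *historical rule* $\bar k_t$ is the linear rule that best fits past prices. The residual variation $J_t$ is the seller's *information* about the slope.

Let $\hat\beta_t$ be the unconstrained least squares slope. Period $t$ is *truncated* if $b_t\ne\hat\beta_t$. Finally, put
$$z_{t+1}=\delta_t^\top x_{t+1},\qquad \gamma_{t+1}=1+x_{t+1}^\top S_t^{-1}x_{t+1},\qquad e_{t+1}=\varepsilon_{t+1}-x_{t+1}^\top\zeta_t+(\hat\beta_t-\beta)z_{t+1}.$$

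**Lemma 1.** *The slope $b_t$ is the projection of $\hat\beta_t$ onto $[\underline\beta,\overline\beta]$, and $e_{t+1}$ is the prediction error of unconstrained least squares. Moreover,*
$$\sum_{s\le t}(p_s-k^\top x_s)^2=J_t+\|\bar k_t-k\|_{S_t}^2\quad\text{for all }k\in\mathbb R^d, \tag{1}$$
$$J_t(\hat\beta_t-\beta)=-\sum_{s\le t}(p_s-\bar k_t^\top x_s)\varepsilon_s, \tag{2}$$
$$2b_t\delta_t=\alpha+\zeta_t-(\beta+b_t)\bar k_t, \tag{3}$$
$$2b_t(k_t-k_*)=\zeta_t+(b_t-\beta)(\bar k_t-2k_*), \tag{4}$$
$$\bar k_{t+1}=\bar k_t+S_{t+1}^{-1}x_{t+1}z_{t+1},\qquad J_{t+1}=J_t+\frac{z_{t+1}^2}{\gamma_{t+1}},\qquad \hat\beta_{t+1}=\hat\beta_t-\frac{z_{t+1}e_{t+1}}{\gamma_{t+1}J_{t+1}}. \tag{5}$$

The proof is in Appendix A.

### 2.4. Oracle and Regret

An oracle that knows $\theta$ charges $k_*^\top x_t$. The regret is the cumulative shortfall in mean revenue along the sample path. By (1), it equals
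$$\mathcal R_T=\beta\sum_{t\le T}(p_t-k_*^\top x_t)^2=\beta\left(J_T+\|\bar k_T-k_*\|^2_{S_T}\right). \tag{6}$$

## 3. Complete Learning

### 3.1. Overview

By (5), information accrues only when the current rule differs from the historical one. By (3), a seller who believes the slope is $b$, and whose historical rule is $\alpha/(\beta+b)$, has $\delta_t=0$ up to sampling error. Every rule in the segment
$$\mathcal I=\{\alpha/(\beta+b):\ \underline\beta\le b\le\overline\beta\}$$
is therefore self-confirming. Only the rule with $b=\beta$ is optimal. Our first result says that none of the others can hold the seller forever.

### 3.2. Result

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 eventually satisfies*
$$L^{-23}t^{1/3}\le J_t\le\mathcal R_t/\beta\le L^{24}t^{2/3}$$
*and*
$$\max\{|\hat\beta_t-\beta|,\ \|k_t-k_*\|,\ \|\bar k_t-k_*\|\}\le L^{12}t^{-1/6}.$$

The proof is in Appendix B. The theorem requires no accuracy from the initial data. We have not optimized the powers of $L$.

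### 3.3. "Occupation Time" Proof Strategy

We first show that the historical rule is always nearly self-confirming. Let $\alpha/(\beta+b_t^\circ)$ be the point of $\mathcal I$ nearest to $\bar k_t$.

**Lemma 2.** *Eventually,*
$$\left\|\bar k_t-\frac{\alpha}{\beta+b_t^\circ}\right\|+\left\|2b_t\delta_t-\frac{b_t^\circ-b_t}{\beta+b_t^\circ}\,\alpha\right\|\le C\sqrt{L/t},\qquad J_t(\hat\beta_t-\beta)^2\le CL .$$

Thus learning stalls when $\hat\beta_t$ is near $b_t^\circ$. The next lemma limits how long the estimate can remain near any one value while it keeps moving.

**Lemma 3.** *Eventually, for all $b\in[\underline\beta,\overline\beta]$ and all $1/t\le r_0\le r\le L$,*
$$\#\{i\in[t,2t):\ |\hat\beta_i-b|\le r,\ r_0\le\|\delta_i\|\le r\}\ \le\ L^3\,\frac{r}{r_0^2}\,J_{2t}^{3/2}.$$

It remains to show that the estimate does keep moving. This is the only step that needs $d\ge2$. Fix a unit vector $v\perp\alpha$ and put $w_t=v^\top\zeta_t$.

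**Lemma 4.** *Eventually, for all $1\le\ell\le t$,*
$$|w_{t+\ell}-w_t|\le C\left(\|\delta_t\|+\|\delta_{t+\ell}\|+\|\bar k_{t+\ell}-\bar k_t\|+L/t\right).$$

The left side does not depend on the policy and is typically of order $\sqrt\ell/t$. During a stall, the historical rule moves by only about $\ell/t^{3/2}$. Hence $\|\delta_i\|$ must often be of order $t^{-1/2}$, up to logarithms. Lemma 3, with both radii of this order, then gives $t\le\tilde O(\sqrt t\,J_{2t}^{3/2})$. This is the source of the exponent $1/3$.

## 4. The Exact Regret

### 4.1. Overview

Theorem 1 places the information between $t^{1/3}$ and $t^{2/3}$. Both extremes recur, for the following informal reason.

Suppose the seller stalls with information $j$, and hence with pricing error about $j^{-1/2}$. The stall lasts until time about $j^3$, when Theorem 1 forces it to end. The seller then has about $j^3$ observations under a rule that differs from her new one by about $j^{-1/2}$. Her information jumps to about $j^2$, and she stalls again.

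### 4.2. Result

**Theorem 2.** *Let Assumptions 1–2 hold with Gaussian noise. There is an absolute constant $C_0$ such that, for Lebesgue-almost every admissible $\theta$, the following holds almost surely. There is a random $\Lambda>1$ such that, with $\tau_n=\Lambda^{2^n}$ and $M_n=(\log\tau_n)^{C_0}$, for all large $n$:*

*(i) For $\tau_n\le T\le\tau_{n+1}$,*
$$M_n^{-1}\ \le\ \frac{\mathcal R_T}{\tau_n^{2/3}+T\tau_n^{-2/3}}\ \le\ M_n .$$

*(ii) For $M_n\tau_n\le t\le\tau_{n+1}$, we have $\|k_t-k_*\|\le M_n\tau_n^{-1/3}$. For $\tau_n^{3/2}\le t\le\tau_{n+1}/M_n$, we have $\|k_t-k_*\|\ge\tau_n^{-1/3}/M_n$.*

By (ii), the pricing error falls from about $\tau_n^{-1/6}$ to at most about $\tau_n^{-1/3}$ within a polylogarithmic factor of time $\tau_n$. There are about $\log_2\log T$ such bursts by time $T$.

**Corollary 1.** *In the setting of Theorem 2, the set of limit points of $\log\mathcal R_T/\log T$ is almost surely $[1/2,2/3]$. Moreover, $\limsup_T\log\mathbb E[\mathcal R_T]/\log T\ge2/3$.*

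Both proofs are in Appendix C.

### 4.3. Proof Strategy

We draw $\theta$ from a Gaussian prior under which least squares is the posterior mean. The vector
$$U_t=\sum_{s\le t}x_s(D_s-\hat\beta_tp_s)$$
then has martingale increments in untruncated periods, where it equals $2\hat\beta_tS_t\delta_t$.

Up to a bounded term, each increment is nearly parallel to $U_t$. A smoothed norm of $U_t$ is therefore nearly a martingale, and maximal inequalities show that a stall lasts as long as Theorem 1 allows. The posterior distribution shows that the rule held during a stall is rarely much more accurate than $j^{-1/2}$. The jump in information follows from (1).

A cycle that starts at time $s$ fails with probability $O(1/\log s)$. The starting times grow doubly exponentially, so these probabilities are summable.

### 4.4. Additional Remarks

*Other initializations and safeguards:* Consider any non-anticipating policy, such as one that clips prices to an interval. Both theorems hold on the event that the policy agrees with Algorithm 1 from some period onward. To see this, condition on the first $m$ periods and take a union over $m$. For Theorem 2, also apply Fubini's theorem, since the laws of a finite history under different parameters are equivalent. We make no claim on the event that the policy departs from Algorithm 1 infinitely often.

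*The exceptional set:* Theorem 1 holds for every admissible parameter. We do not know whether the null set excluded in Theorem 2 is empty.

## 5. Discussion & Conclusions

Covariates remove incomplete learning from greedy pricing under linear demand, even though every greedy rule produces collinear data. They do not replace deliberate experimentation. The greedy seller matches the $\sqrt T$ benchmark at some horizons and loses about $T^{2/3}$ at others, up to logarithmic factors. A long period of stable estimates is also no evidence that learning has finished.

Our results are asymptotic, and we do not bound the random time from which they apply. Finite-time bounds, and models whose price sensitivity depends on the covariates, remain open.

---

# Appendix

In Appendices A and B, constants may depend on the model and the initial data. Let $\mathcal F_t$ be generated by the observations through period $t$. The law of the iterated logarithm and sub-Gaussian tail bounds give, eventually,
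$$\|S_t-tI\|\le C\sqrt{tL},\qquad\|\zeta_t\|^2\le C(\log L)/t,\qquad|\varepsilon_t|\le C\sqrt L. \tag{7}$$

For each $t$, consider at most $t^4$ sums $\sum_i g_i\omega_i$. Here $g_i$ is predictable, and $\omega_i$ is conditionally centered and sub-Gaussian with a common constant. Apply Lemma 11 (Appendix D) from every starting point in $[t,2t)$, with $G_0=t^{-2}$ and $q=t^{-7}$. By the Borel–Cantelli lemma, eventually all of these sums satisfy
$$\Big|\sum_{s\le i<s'}g_i\omega_i\Big|\le C\sqrt{L\Big(t^{-2}+\sum_{s\le i<s'}g_i^2\Big)},\qquad t\le s<s'\le2t, \tag{8}$$
whenever $\sum g_i^2$ is bounded by a fixed power of $t$.

## A. Least Squares Dynamics

**Proof of Lemma 1.** Equation (1) is the Pythagorean identity for the regression of prices on covariates.

For a fixed slope $b$, the least squares coefficient is $a(b)=\alpha+\zeta_t+(b-\beta)\bar k_t$. After substituting it, the objective equals a constant plus
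$$(b-\beta)^2J_t+2(b-\beta)\sum_{s\le t}(p_s-\bar k_t^\top x_s)\varepsilon_s .$$
This gives (2) and the projection property. Substituting $2b_tk_t=a(b_t)$ gives (3) and (4). The formula for $a(\hat\beta_t)$ identifies $e_{t+1}$ as the prediction error.

The first two equations in (5) are the recursive least squares updates for the regression of prices on covariates. For the third, let $\phi_s=(x_s,-p_s)$ and $V_t=\sum_{s\le t}\phi_s\phi_s^\top$. The unconstrained estimate satisfies $\hat\theta_{t+1}=\hat\theta_t+V_{t+1}^{-1}\phi_{t+1}e_{t+1}$. By block inversion, the last coordinate of $V_{t+1}^{-1}\phi_{t+1}$ is
$$-\frac{p_{t+1}-\bar k_{t+1}^\top x_{t+1}}{J_{t+1}}=-\frac{z_{t+1}}{\gamma_{t+1}J_{t+1}}.\qquad\square$$

**Proof of Lemma 2.** Put $\lambda_i=(\beta+b_i)/(2b_i)$. Then $\lambda\le\lambda_i\le C$, where $\lambda=\frac12+\beta/(2\overline\beta)>\frac12$. By (3) and (5),
$$\bar k_{i+1}=\Big(1-\frac{\lambda_i}{i+1}\Big)\bar k_i+\frac{\lambda_i}{i+1}\cdot\frac{\alpha+\zeta_i}{\beta+b_i}+\xi_i,$$
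where
$$\xi_i=\frac{(x_{i+1}x_{i+1}^\top-I)\delta_i}{i+1}+\Big(S_{i+1}^{-1}-\frac I{i+1}\Big)x_{i+1}x_{i+1}^\top\delta_i .$$

Eventually $1+\|\bar k_{i+1}\|\le(1+C/i)(1+\|\bar k_i\|)$, so $\delta_i$ grows at most polynomially. Let $h_i=\operatorname{dist}(\bar k_i,\mathcal I)$ and $H=\max_{t\le i\le2t}h_i$. Since $\|\delta_i\|\le C(1+h_i)$, equations (7) and (8) bound every sum of the $\xi_i$ over a subinterval of $[t,2t)$ by $C\sqrt{L/t}\,(1+H)$.

Unroll the recursion from $t$ to $s\le2t$. The $\xi_i$ receive monotone weights in $[0,1]$, so summation by parts preserves this bound up to a constant. The other terms form a convex combination of $\bar k_t$ and points within $C\sqrt{L/t}$ of $\mathcal I$. Hence
$$h_s\le h_t\prod_{i=t}^{s-1}\Big(1-\frac{\lambda_i}{i+1}\Big)+C\sqrt{L/t}\,(1+H).$$
It follows that
$$H\le2h_t+C\sqrt{L/t},\qquad h_{2t}\le(2^{-\lambda}+o(1))h_t+C\sqrt{L/t}.$$
Because $\lambda>1/2$, iterating along powers of two gives $h_t\le C\sqrt{L/t}$ eventually. The bound on $\delta_t$ follows from (3).

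In particular, prices are eventually bounded, so $\det V_t$ grows polynomially. The last diagonal entry of $V_t^{-1}$ is $1/J_t$. Lemma 11 with $G_0=V_{t_0}$ and $q=t^{-2}$ therefore gives, eventually,
$$J_t(\hat\beta_t-\beta)^2\le\|\hat\theta_t-\theta\|_{V_t}^2=\Big\|\sum_{s\le t}\phi_s\varepsilon_s\Big\|^2_{V_t^{-1}}\le CL.\qquad\square$$

We record some consequences. Eventually $\|\delta_t\|\le C$, $J_t\le Ct$, $J_{t+1}\le CJ_t$ and $|e_{t+1}|\le C\sqrt L$. By (4),
$$\|k_t-k_*\|^2\le CL/J_t. \tag{9}$$
Also, $\mathbb E[z_{i+1}^2\mid\mathcal F_i]=\|\delta_i\|^2$. Apply Lemma 12 to multiples of $z_{i+1}^2\mathbf 1\{\|\delta_i\|\le C\}$ and of the same variables divided by $J_i^{3/2}$. Together with (5), this gives, almost surely and for a finite random $Z$,
$$\sum_{t_0\le i<t}\|\delta_i\|^2\le CJ_t+Z\quad\text{for all }t,\qquad\sum_{i\ge t_0}\frac{\|\delta_i\|^2}{J_i^{3/2}}<\infty. \tag{10}$$

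## B. Analysis of Complete Learning

### B.1. Intermediate Lemmas

**Proof of Lemma 3.** We prove the bound with $CL^2$ in place of $L^3$, for $b$ on a grid of mesh $1/t$ and for $r,r_0$ powers of two in $[1/(2t),4L]$. Rounding then gives the stated result.

Let $\mathcal A$ be the set being counted. Call period $i$ *active* if $|z_{i+1}e_{i+1}|\ge c\|\delta_i\|$. Given $\mathcal F_i$, this has probability bounded below when $c$ is small. Indeed, $z_{i+1}^2$ has conditional mean $\|\delta_i\|^2$ and is at most $C\|\delta_i\|^2$. Given $x_{i+1}$ as well, $e_{i+1}$ is a translate of the nondegenerate variable $\varepsilon_{i+1}$. Membership of $i$ in $\mathcal A$ is $\mathcal F_i$-measurable. Lemma 12 and a union bound thus give, eventually,
$$|\mathcal A|\le C\,\#\{i\in\mathcal A:\ i\text{ is active}\}+CL. \tag{11}$$

Let $f$ be a convex function with
$$f'(y)=\max\{-1,\ \min\{1,\ (y-b)/(Lr)\}\},$$
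and write $\Delta_i=\hat\beta_{i+1}-\hat\beta_i$. For $i\in\mathcal A$, equation (5) gives $|\Delta_i|\le C\sqrt L\,r$. Both $\hat\beta_i$ and $\hat\beta_{i+1}$ then lie in the interval where $f''=1/(Lr)$.

Split $[t,2t)$ into maximal intervals $[s,s')$ on which $\lfloor\log_2J_i\rfloor$ is constant. On each one, convexity gives
$$\frac1{2Lr}\sum_{i\in\mathcal A\cap[s,s')}\Delta_i^2\ \le\ f(\hat\beta_{s'})-f(\hat\beta_s)-\sum_{s\le i<s'}f'(\hat\beta_i)\Delta_i. \tag{12}$$

We claim that the right side is at most $C\sqrt{L/J_s}$. Lemma 2 gives this bound for the difference of the values of $f$. For the sum, note that
$$\sum_{i\ge s}\Big(\frac{z_{i+1}}{\gamma_{i+1}J_{i+1}}\Big)^2\le\sum_{i\ge s}\frac{J_{i+1}-J_i}{J_{i+1}^2}\le\frac1{J_s},$$
and split $e_{i+1}$ into its three terms:

- The terms with $\varepsilon_{i+1}$ contribute at most $C\sqrt{L/J_s}$, by (8) for the filtration that reveals $x_{i+1}$ before $\varepsilon_{i+1}$.
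- The terms with $x_{i+1}^\top\zeta_i$ obey the same bound, by Cauchy–Schwarz and (7).
- The terms with $(\hat\beta_i-\beta)z_{i+1}$ contribute at most $C\sqrt{L/J_s}\,(J_{s'}-J_s)/J_s$, and $J_{s'}\le CJ_s$.

This proves the claim.

Each active $i\in\mathcal A\cap[s,s')$ has $\Delta_i^2\ge cr_0^2/J_s^2$. By (12), there are at most $CL^{3/2}rJ_s^{3/2}/r_0^2$ such periods. The sum of $J_s^{3/2}$ over the intervals is at most $CJ_{2t}^{3/2}$. Now use (11), together with $r/r_0^2\ge1/(4L)$ and $J_{2t}\ge J_{t_0}>0$. $\square$

**Proof of Lemma 4.** Let $\vartheta(y)=v^\top y/\alpha^\top y$. This function is invariant under scaling and Lipschitz on bounded subsets of $\{y:\alpha^\top y\ge c\}$. By Lemma 2, the vectors $\bar k_t$, $(\beta+b_t)\bar k_t$ and $\alpha+\zeta_t$ eventually lie in such a subset. Equation (3) gives
$$|\vartheta(\alpha+\zeta_t)-\vartheta(\bar k_t)|\le C\|\delta_t\|.$$
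Also, $\|\alpha\|^2\vartheta(\alpha+\zeta_t)=w_t+O(\|\zeta_t\|^2)$. Apply both facts at $t$ and $t+\ell$, and use the Lipschitz bound on $\vartheta(\bar k_{t+\ell})-\vartheta(\bar k_t)$. $\square$

Lemma 4 is used with the following small-ball bound. Let $\Pr_x$ denote probability conditional on the entire covariate sequence.

**Lemma 5.** *For almost every covariate sequence, all large $i$, all $i^{2/3}\le\ell\le i$ and all $a>0$,*
$$\Pr_x\left(|w_{i+\ell}-w_i|\le a\sqrt\ell/i\right)\le C(a+\ell^{-1/2}).$$

*Proof.* Condition also on the noise through period $i$. Then $w_{i+\ell}-w_i$ equals a constant plus $\sum_{i<s\le i+\ell}v^\top S_{i+\ell}^{-1}x_s\varepsilon_s$. By (7), the coefficients are at most $C/i$ in absolute value, and their squares sum to at least $c\ell/i^2$. The Berry–Esseen theorem gives the result. $\square$

The next lemma shows that the bounds on the slope cannot trap the policy.

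**Lemma 6.** *Almost surely, the number of truncated periods in $[t,2t)$ is $o(t)$.*

*Proof.* We first show that $J_t\ge c\sqrt L$ eventually. Call $i$ *bad* if $|w_{2i}-w_i|\le i^{-1/2}(\log i)^{-1/4}$. By Lemma 5, the sum $\sum_{i\text{ bad}}1/(i\log i)$ has finite conditional expectation, so it is almost surely finite. Since $\sum_{\sqrt t\le i\le t}1/(i\log i)\to\log2$, eventually
$$\sum_{\sqrt t\le i\le t}|w_{2i}-w_i|^2\ge c\sqrt L .$$
By (5) and Cauchy–Schwarz, $\|\bar k_{2i}-\bar k_i\|^2\le C(J_{2i}-J_i)/i$. The sum of these terms over $i\le t$ is at most $CJ_{2t}$. Lemma 4 and (10) therefore bound the left side of the display by $C(J_{2t+1}+Z+1)$. This proves the preliminary claim.

Now let $i$ be a large truncated period. Then $|\hat\beta_i-\beta|\ge c$, and $k=\alpha/(\beta+b_i)$ is one of two deterministic vectors. Let $W_i=\sum_{s\le i}(p_s-k^\top x_s)^2\ge J_i$. By (2),
$$cJ_i\le\Big|\sum_{s\le i}(p_s-k^\top x_s)\varepsilon_s\Big|+\|\bar k_i-k\|_{S_i}\|\zeta_i\|_{S_i}\le C\sqrt{W_i\log W_i}.$$
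For the first term, we applied Lemma 11 to each of the two vectors, with $G_0=1$ and $q$ arbitrarily small, and used $W_i\to\infty$. For the second, we used (1), (7) and $\log\log i\le C\log J_i$. Hence $W_i\ge J_i^{7/4}$ for large truncated $i$.

On the other hand, (3) gives $(\beta+b_i)(\bar k_i-k)=\zeta_i-2b_i\delta_i$. By (1),
$$W_i\le J_i+C\log\log i+Ci\|\delta_i\|^2 .$$
Thus $i\|\delta_i\|^2\ge J_i^{3/2}$ for all large truncated $i$. By (10), $\sum_{i\text{ truncated}}1/i<\infty$, which implies the lemma. $\square$

Put $X_t=\sum_{t\le i<2t}\|\delta_i\|$. By (5), $\|\bar k_i-\bar k_t\|\le CX_t/t$ for $i\in[t,2t]$. Projection onto $\mathcal I$ is Lipschitz, so $|b_i^\circ-b_t^\circ|\le CX_t/t$ as well. Lemma 2 then gives, for every untruncated $i\in[t,2t)$,
$$|\hat\beta_i-b_t^\circ|\le C\left(\|\delta_i\|+\sqrt{L/t}+X_t/t\right). \tag{13}$$

**Lemma 7.** *Eventually, $X_t\le L^5(\sqrt t+J_{2t}^{3/2})$.*

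*Proof.* By Lemma 2, a truncated period $i\in[t,2t)$ has $J_i\le CL$. By (10) and Cauchy–Schwarz, truncated periods contribute at most $C\sqrt{tL}$ to $X_t$.

Periods with $\|\delta_i\|\le\sqrt{L/t}+X_t/(2t)$ contribute at most $\sqrt{tL}+X_t/2$.

All other periods satisfy $|\hat\beta_i-b_t^\circ|\le C\|\delta_i\|$, by (13). Divide them into at most $CL$ classes of the form $r_0\le\|\delta_i\|<2r_0$. By Lemma 3 with $r=Cr_0$, each class contributes at most $CL^3J_{2t}^{3/2}$. In total,
$$X_t\le X_t/2+C\sqrt{tL}+CL^4J_{2t}^{3/2}.\qquad\square$$

### B.2. Proof of Theorem 1

Let $t$ range over powers of two, and put $\ell=\lceil t/L^{18}\rceil$. By Lemma 5, each $i\in[t,2t-\ell)$ satisfies
$$|w_{i+\ell}-w_i|>L^{-11}t^{-1/2} \tag{14}$$
except with conditional probability $CL^{-2}$. The numbers $L^{-2}$ are summable over powers of two. By Markov's inequality and the Borel–Cantelli lemma, eventually (14) fails for at most $t/10$ values of $i$.

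Suppose $J_{2t}\le t^{1/3}$. Lemma 7 gives $X_t\le2L^5\sqrt t$, so
$$\sum_{t\le i<2t-\ell}\|\bar k_{i+\ell}-\bar k_i\|\le C\ell X_t/t\le CL^{-13}\sqrt t .$$
Put $r_0=L^{-12}t^{-1/2}$. All but $o(t)$ of these summands are at most $r_0$. By (14) and Lemma 4, at least $0.8t$ values of $i$ have $\max\{\|\delta_i\|,\|\delta_{i+\ell}\|\}\ge r_0$. Hence at least $0.4t$ periods in $[t,2t)$ have $\|\delta_i\|\ge r_0$.

By Lemma 6 and the bound on $X_t$, all but $o(t)$ of these periods are untruncated and satisfy $\|\delta_i\|\le L^6t^{-1/2}$. By (13), they are counted in Lemma 3 with $b=b_t^\circ$ and $r=CL^6t^{-1/2}$. Therefore
$$t/3\le CL^{33}\sqrt t\,J_{2t}^{3/2},\qquad\text{so}\qquad J_{2t}\ge cL^{-22}t^{1/3}.$$

The last bound is trivial if $J_{2t}>t^{1/3}$. By monotonicity, $J_t\ge cL^{-22}t^{1/3}$ for all large $t$. Lemma 2 and (9) now bound $|\hat\beta_t-\beta|^2$ and $\|k_t-k_*\|^2$ by $CL^{23}t^{-1/3}$. Summing gives $\mathcal R_t\le CL^{23}t^{2/3}$. The remaining claims follow from (6). $\square$

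## C. Analysis of the Exact Regret

### C.1. Bayesian Embedding

Let $\mathbb Q$ be the joint law obtained by drawing $\theta\sim\mathcal N(\hat\theta_{t_0},V_{t_0}^{-1})$ and running Algorithm 1. By Gaussian conjugacy, $\theta\mid\mathcal F_t\sim\mathcal N(\hat\theta_t,V_t^{-1})$. In particular,
$$\beta\mid\mathcal F_t\sim\mathcal N(\hat\beta_t,1/J_t),\qquad e_{t+1}\mid(\mathcal F_t,x_{t+1})\sim\mathcal N\left(0,\ \gamma_{t+1}+z_{t+1}^2/J_t\right). \tag{15}$$
These statements also hold at finite stopping times. The prior has a positive density. By Fubini's theorem, it suffices to prove Theorem 2 $\mathbb Q$-almost surely on the event that $\theta$ is admissible.

Let $P_t=S_t\bar k_t$, and write $|y\wedge y'|=(\|y\|^2\|y'\|^2-(y^\top y')^2)^{1/2}$. Fix an integer $A\ge2$. Call period $t$ *regular* if it is untruncated and
$$tI/2\preceq S_t\preceq2tI,\qquad\|k_t\|,\|\bar k_t\|\le A,\qquad|P_t\wedge U_t|\le Lt^{3/2},$$
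$$L^{-23}t^{1/3}\le J_t\le L^{24}t^{2/3},\qquad\|\delta_t\|\le2L^{12}t^{-1/6}.$$
Call it *quiet* if it is regular and $\|\delta_t\|\le J_t^{-1/2}L^{-4}$. Both properties are $\mathcal F_t$-measurable.

Let $\mathcal E_m$ be the event that $\theta$ is admissible, $2/A\le\|k_*\|\le A/2$, and every $t\ge m$ is regular and satisfies
$$\|\zeta_t\|\le L/\sqrt t,\qquad\|\bar k_t-k_*\|\le L^{12}t^{-1/6}.$$

In untruncated periods, (3) gives $U_t=2\hat\beta_tS_t\delta_t$. By Lemma 2 and (7), both $P_t$ and $U_t$ eventually have norm $O(t)$ and lie within $O(\sqrt{tL})$ of the line spanned by $\alpha$. So the condition on $|P_t\wedge U_t|$ holds eventually. Theorem 1 and (7) give the other conditions. Thus the union of the $\mathcal E_m$ over $m$ and $A$ covers the admissible event, up to a null set.

In Appendix C.2, constants depend only on $A$, the slope bounds and the covariate bound. We take $m$ large in terms of these quantities.

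### C.2. Intermediate Lemmas

Put $\rho_t=\sqrt t\log t$ and $\Phi_t=(\|U_t\|^2+\rho_t^2)^{1/2}$. In regular periods, $\Phi_t$ is within constant factors of $t\|\delta_t\|+\rho_t$.

**Lemma 8.** *If $t\ge m$ is regular, then*
$$\mathbb E_{\mathbb Q}[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+CL\left(t^{-1/2}+\sqrt t/J_t^2\right).$$

*Proof.* The predicted demand at the greedy price is $\hat\beta_tp_{t+1}$. Hence $e_{t+1}=D_{t+1}-\hat\beta_tp_{t+1}$, and
$$U_{t+1}-U_t=x_{t+1}e_{t+1}-P_{t+1}(\hat\beta_{t+1}-\hat\beta_t)=g\,e_{t+1},$$
where
$$g=x_{t+1}\Big(1+\frac{p_{t+1}z_{t+1}}{\gamma_{t+1}J_{t+1}}\Big)+P_t\,\frac{z_{t+1}}{\gamma_{t+1}J_{t+1}} .$$
The first term of $g$ is bounded, and $|z_{t+1}|\le C\|U_t\|/t$. Regularity therefore gives
$$\|g\|\le C(1+\Phi_t/J_t)\le C\Phi_tt^{-1/4},\qquad|g\wedge U_t|+\rho_t\|g\|\le C\Phi_t(1+\rho_t/J_t).$$

Let $\varphi(y)=(\|U_t+yg\|^2+\rho_t^2)^{1/2}$. Direct differentiation gives
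$$\varphi''(y)=\frac{|g\wedge U_t|^2+\rho_t^2\|g\|^2}{\varphi(y)^3}.$$
For $|y|\le t^{1/5}$ we have $\varphi(y)\ge\Phi_t/2$. Since $\Phi_t\ge\rho_t$, Taylor's theorem yields
$$\varphi(y)-\varphi(0)-\varphi'(0)y\le Cy^2\left(1/\rho_t+\rho_t/J_t^2\right).$$
For all other $y$, the left side is at most $2\|g\||y|\le Ct|y|$.

Given $\mathcal F_t$ and $x_{t+1}$, the vector $g$ is fixed and, by (15), $e_{t+1}$ is centered Gaussian with variance at most $2$. Take expectations at $y=e_{t+1}$. The linear term vanishes, and the range $|y|>t^{1/5}$ contributes at most $1/t$. Finally, replacing $\rho_t$ by $\rho_{t+1}$ adds at most $CL/\sqrt t$. $\square$

Lemma 8 yields two maximal inequalities. Let $s\ge m$ be a stopping time and let $u\ge s$ be $\mathcal F_s$-measurable. Let $\nu$ be the first irregular period at or after $s$. Define
$$Y_t=\frac{\Phi_t}t+\sum_{s\le i<t}\frac{\Phi_i}{i(i+1)},\qquad\text{so that}\qquad Y_{t+1}-Y_t=\frac{\Phi_{t+1}-\Phi_t}{t+1}.$$
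Replace $J_t$ by $J_s$ in the drift bound. Adding the remaining drift up to time $u$ turns $\Phi$ and $Y$, stopped at $\nu$, into nonnegative supermartingales. Hence, for $\mathcal F_s$-measurable $a>0$,
$$\mathbb Q\Big(\max_{s\le t\le\min(u,\nu)}\Phi_t>a\ \Big|\ \mathcal F_s\Big)\le\frac{\Phi_s+C(\log u)\left(\sqrt u+u^{3/2}/J_s^2\right)}a, \tag{16}$$
$$\mathbb Q\Big(\max_{s\le t\le\min(u,\nu)}Y_t>a\ \Big|\ \mathcal F_s\Big)\le\frac{\Phi_s/s+C(\log u)\left(s^{-1/2}+\sqrt u/J_s^2\right)}a. \tag{17}$$

**Lemma 9.** *On $\mathcal E_m$, there are almost surely infinitely many quiet periods.*

*Proof.* Consider the part of $\mathcal E_m$ on which there are only finitely many. There, Lemma 7 eventually gives
$$c\,tJ_{2t}^{-1/2}L^{-4}\le L^5\left(\sqrt t+J_{2t}^{3/2}\right).$$
Since $J_{2t}=\tilde O(t^{2/3})$, the term $L^5\sqrt t$ is negligible against the left side. Thus $J_t^2\ge tL^{-10}$ eventually.

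Stop the process $t^{-3/5}\Phi_t$ at the first irregular period at or after $m$. By Lemma 8, its conditional drift on the event under consideration is eventually at most $CL^{11}t^{-11/10}$. This is summable, so the process is bounded there by Lemma 13. Hence $\|\delta_t\|=O(t^{-2/5})$. But $J_t^{-1/2}L^{-4}\ge t^{-1/3}L^{-16}$, so all large periods are quiet. This is a contradiction. $\square$

The next lemma describes one cycle.

**Lemma 10.** *Let $s\ge m$ be a stopping time. On the event that $s$ is finite and quiet, put $L=\log s$, $j=J_s$, and*
$$u=\max\{s,\lfloor j^3L^{-10}\rfloor\},\qquad u'=\lceil j^3L^{90}\rceil,\qquad s'=\lceil j^4\rceil .$$
*Given $\mathcal F_s$, the probability that $\mathcal E_m$ occurs and one of the following fails is at most $C/L$:*

*(a) $\min\{\|k_t-k_*\|,\|\bar k_t-k_*\|\}\ge j^{-1/2}L^{-2}$ for all $s\le t\le u$;*

*(b) $J_{u'}\ge j^2L^{-15}$;*

*(c) $J_{s'}\le j^2L^{87}$, and $s'$ is quiet.*

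*Proof.* Regularity of $s$ gives $u\le j^3L^{69}<u'<s'$ and $s^{5/4}\le s'\le s^3$. In particular, the logarithms of all these times lie between $L$ and $3L$.

(a) Quietness and $j\le L^{24}s^{2/3}$ give $\Phi_s/s\le Cj^{-1/2}L^{-4}$. If $u>s$, the whole numerator in (17) obeys the same bound. In either case, outside an event of conditional probability $C/L$, we have on $\mathcal E_m$ that
$$Y_t\le j^{-1/2}L^{-3}\qquad\text{for all }s\le t\le u .$$
By (5), $\|\delta_t\|+\|\bar k_t-\bar k_s\|\le CY_t$. Thus both $k_t$ and $\bar k_t$ stay within $Cj^{-1/2}L^{-3}$ of $k_s$.

By (15), $|\hat\beta_s-\beta|\ge j^{-1/2}/L$ except with conditional probability $1/L$. On $\mathcal E_m$, we have $\|\bar k_s-2k_*\|\ge1/A$ and $\|\zeta_s\|\le L/\sqrt s$. Equation (4) then gives $\|k_s-k_*\|\ge cj^{-1/2}/L$, and (a) follows.

(b) On $\mathcal E_m$, $\|\bar k_{u'}-k_*\|\le Cj^{-1/2}L^{-3}$. Keep only the first $u$ terms in the definition of $J_{u'}$. By (1) and part (a),
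$$J_{u'}\ge\sum_{i\le u}(p_i-\bar k_{u'}^\top x_i)^2\ge\|\bar k_u-\bar k_{u'}\|_{S_u}^2\ge c\,uj^{-1}L^{-4}\ge j^2L^{-15}.$$

(c) Work on the $\mathcal F_{u'}$-measurable event that $u'$ is regular and (b) holds. Then
$$\Phi_{u'}\le CL^{12}(u')^{5/6}\le Cj^{5/2}L^{87}.$$
Apply (16) from $u'$ to $s'$. The other terms in its numerator total at most $Cj^2L^{31}$. So, outside an event of conditional probability $C/L$, we have on $\mathcal E_m$ that $\Phi_t\le j^{5/2}L^{88}$ throughout $[u',s']$. By (5) and regularity,
$$J_{s'}\le J_{u'}+Cj^5L^{176}\sum_{t\ge u'}t^{-2}\le Cj^2L^{84}+Cj^2L^{86}\le j^2L^{87}.$$
Finally, $\|\delta_{s'}\|\le Cj^{-3/2}L^{88}\le J_{s'}^{-1/2}(\log s')^{-4}$, so $s'$ is quiet. $\square$

### C.3. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Let $s_0$ be the first quiet period at or after $m$. By Lemma 9, it is finite almost surely on $\mathcal E_m$. As long as $s_n$ is quiet, apply Lemma 10 with $s=s_n$. Denote its quantities by $j_n,u_n,u_n'$, and put $s_{n+1}=s'$.

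Since $\log s_n\ge(5/4)^n\log m$, the probability that $\mathcal E_m$ occurs and some cycle fails is at most $C/\log m$. The events $\mathcal E_m$ increase with $m$. It therefore suffices to prove the conclusions on a path in $\mathcal E_m$ along which every cycle succeeds.

On such a path, parts (b) and (c) give
$$|\log j_{n+1}-2\log j_n|\le87\log\log s_n .$$
Since $s_{n+1}\le s_n^3$, the right side is at most $100n$ for large $n$. Hence $2^{-n}\log j_n$ converges to a limit $\kappa$, and
$$\log j_n=\kappa2^n+O(n),$$
with an absolute implied constant for large $n$. We have $\kappa>0$, because $\log j_n$ grows exponentially in $n$. Set $\Lambda=e^{3\kappa}$.

For the rest of the proof, $\approx$, $\lesssim$ and $\gtrsim$ hide absolute powers of $\log\tau_n$, for large $n$. Then
$$j_n\approx\tau_n^{1/3},\qquad u_n\approx u_n'\approx\tau_n,\qquad s_{n+1}\approx\tau_n^{4/3},\qquad j_{n+1}\approx\tau_n^{2/3}.$$

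By (9) and part (b), $\|k_t-k_*\|\lesssim1/j_n$ for $u_n'\le t\le\tau_{n+2}$. Part (a) of the next cycle gives the reverse bound for $s_{n+1}\le t\le u_{n+1}$. This proves (ii).

For (i), let $u_n\le T\le u_{n+1}$. Theorem 1 gives $\mathcal R_{u_n'}\lesssim j_n^2$. Adding the regret after $u_n'$ yields
$$\mathcal R_T\lesssim j_n^2+T/j_n^2 .$$
Conversely, (6) and part (a) give
$$\mathcal R_T\ge\mathcal R_{u_n}\gtrsim u_n/j_n\approx j_n^2 .$$
If $T<s_{n+1}$, then $T/j_n^2\le j_n^2$, so this lower bound suffices. If $T\ge s_{n+1}$, then (6) and part (a) of the next cycle also give $\mathcal R_T\gtrsim T/j_{n+1}\approx T/j_n^2$. Therefore
$$\mathcal R_T\approx\tau_n^{2/3}+T\tau_n^{-2/3}\qquad\text{for }u_n\le T\le u_{n+1}.$$

When $T\approx\tau_n$, the expressions for the two adjacent cycles are both $\approx T^{2/3}$. We may thus replace the breakpoints $u_n$ by $\tau_n$, which proves (i). $\square$

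**Proof of Corollary 1.** Write $T=\tau_n^y$ with $1\le y\le2$. By Theorem 2(i),
$$\frac{\log\mathcal R_T}{\log T}=\frac{\max\{2/3,\ y-2/3\}}{y}+o(1).$$
This function of $y$ is continuous. Its maximum is $2/3$, attained at $y=1$ and $y=2$. Its minimum is $1/2$, attained at $y=4/3$. This gives the set of limit points.

By monotonicity of the regret, almost surely $\mathcal R_{2^i}\ge2^{2i/3}i^{-C_0-1}$ for infinitely many $i$. By the Borel–Cantelli lemma, the probabilities of these events are not summable, so they exceed $i^{-2}$ infinitely often. For those $i$, we have $\mathbb E[\mathcal R_{2^i}]\ge2^{2i/3}i^{-C_0-3}$. $\square$

## D. Auxiliary Results

**Lemma 11 (Abbasi-Yadkori et al. 2011, Theorem 1).** *Let $\omega_i$ be adapted, conditionally centered and $R$-sub-Gaussian, and let $g_i$ be predictable vectors. Fix $G_0\succ0$ and put $G_n=G_0+\sum_{i\le n}g_ig_i^\top$. With probability at least $1-q$, for all $n$,*
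$$\Big\|\sum_{i\le n}g_i\omega_i\Big\|_{G_n^{-1}}^2\le R^2\log\frac{\det G_n}{q^2\det G_0}.$$

**Lemma 12.** *Let $\chi_i\in[0,1]$ be adapted, with conditional means $\mu_i$. With probability at least $1-q$, for all $n$,*
$$\sum_{i\le n}\mu_i\le2\sum_{i\le n}\chi_i+2\log(1/q).$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le n}(\mu_i/2-\chi_i)\big)$ is a nonnegative supermartingale. Apply its maximal inequality. $\square$

**Lemma 13 (Robbins and Siegmund 1971).** *Let $Z_t,\eta_t\ge0$ be adapted and satisfy $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+\eta_t$. Then $Z_t$ converges to a finite limit almost surely on the event $\{\sum_t\eta_t<\infty\}$.*
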